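# ON THE GLOBAL CONVERGENCE OF AN AUGMENTED LAGRANGIAN SQP METHOD WITH FULL STEPS FOR A CLASS OF OPTIMAL CONTROL PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether the penalty term can globalize an augmented Lagrangian SQP method that takes full steps and keeps its penalty parameter fixed. The problems have a monotone semilinear state equation, box constraints and a Tikhonov term, and they need not be convex. The penalty acts on the integrated residual of a strictly convex nonlinearity and grows like a power $\gamma>1$.

If $\gamma<3/2$ and the parameter is large, the iterates approach the stationary set from every initial control. This requires a nearly feasible initial state, a positive initial value of the penalized residual, and convexification of subproblems that lack curvature. If all stationary points satisfy a strong second order condition, no convexification is needed and the convergence is quadratic. For every $\gamma\ge3/2$, including the quadratic penalty, there is a problem satisfying this condition on which the method fails for all large parameters.

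The results cover boundary control of the heat equation in every dimension $N$ when the Hessian is formed with the adjoint state. When it is formed with the multiplier of the subproblem, we need $\gamma<1+1/(N+1)$.

**Key words.** Augmented Lagrangian SQP method, global convergence, nonquadratic penalty, control constraints, two-norm discrepancy, semilinear parabolic equation.

**AMS subject classifications.** 49M15, 49K20, 90C55

**1. Introduction.** We study an augmented Lagrangian SQP (ALSQP) method for problems of the form

$$\text{(P)}\qquad\begin{aligned}&\text{Minimize } f(w,u)=\tfrac12\langle Aw,w\rangle+\langle a_w,w\rangle+\tfrac\kappa2\|u\|^2+\langle a_u,u\rangle,\\&\text{subject to } w+\phi(y)=u,\quad y=y^0+Gw,\quad u_a\le u\le u_b.\end{aligned}$$

Here $u$ is the control, $y$ is the state, $G$ is the solution operator of a linear elliptic or parabolic equation, and $\phi$ is nondecreasing. The variable $w$ stands for the linear part of the state equation.

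Local convergence of ALSQP methods was established by Ito and Kunisch [12], by Kunisch and Volkwein [13], and, in Banach spaces with control constraints, by Arada, Raymond and Tröltzsch [2]. For SQP without augmentation, see Tröltzsch [18] and Casas and Mateos [5]. The experiments in [2] suggest that augmentation makes the method more global, but the local theory cannot decide whether this is so.

The globalized SQP methods in function space that we know of use a line search or a trust region; see Hintermüller [10], Hintermüller and Hinze [11], and Heinkenschloss and Ridzal [9]. Regularized Newton methods are also related. Mishchenko [14] and Doikov and Nesterov [7] need no acceptance test for convex problems. Gratton, Jerad and Toint [8] avoid it for nonconvex problems by increasing a regularization weight. Alphonse et al. [1] treat nonconvex problems in Hilbert space by backtracking. These methods use exact gradients of the reduced functional, so for (P) they solve the nonlinear state equation in every iteration.

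We show that the augmentation can replace line searches and trust regions, and that the growth of the penalty function decides when it does. The iteration solves only linear-quadratic subproblems and linear equations. It never evaluates $f$ or a merit function, and it never changes the penalty parameter $\alpha$. The penalty is $\alpha^{-1}\Phi(\alpha\rho)$, where $\Phi$ grows like $t^\gamma$ and $\rho$ is the integrated residual of a strictly convex nonlinearity. If $\phi$ is not strictly convex, a redundant equation supplies such a nonlinearity. Nonquadratic penalties with this scaling are classical in multiplier methods; see Bertsekas [3, Chapter 5] and, for powers below two, Oikonomidis et al. [15].

Our main results hold under assumptions (A1)–(A5) below. The initial control is arbitrary, the initial state is nearly feasible, and the initial value of $\rho$ is positive.

- Let $1<\gamma<3/2$, let $\alpha$ be large, and convexify those subproblems that lack curvature. Then the iterates are relatively compact in $L^\infty$, all accumulation points are stationary, and the optimality residuals are square summable (Theorem 5.5). Convexification is needed only at points that are already nearly stationary.
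- If unmodified subproblems are used whenever possible, convergence is quadratic at a limit that satisfies a second order condition with strongly active constraints. Its constant must exceed the curvature tolerance (Theorem 5.7).
- If every stationary point satisfies the second order condition of [2], then for large $\alpha$ all subproblems are strictly convex. The iteration then contains no test of any kind, and it reaches its quadratic phase within a number of steps that is independent of the initial control (Theorem 5.8).
- For $\gamma\ge3/2$ the convergence fails (Theorem 6.1). The counterexample also applies to the method of [2].

In the positive results the Hessian is formed with the adjoint state. The multiplier of the previous subproblem may be used instead if $\gamma<1+1/q$, with $q$ from (A2). This is no further restriction for the one-dimensional heat equation.

The exponent has a simple heuristic explanation. A step of length $\ell$ leaves a residual of order $\ell^2$. The penalty then damps the next step by a factor of order $(\alpha\ell^2)^{\gamma-1}$. The recursion $\ell\mapsto\mathrm{const}\cdot\ell^{-(2\gamma-2)}$ has an attracting fixed point only if $\gamma<3/2$. The same exponent is familiar from iteratively reweighted least squares for $\ell_p$ problems with $p<3$; see Osborne [16]. The proof must handle a damping that lags one step behind, infeasible iterates, and the two-norm discrepancy.

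Section 2 lists the assumptions, and Section 3 verifies them for parabolic boundary control. Section 4 treats the optimality system. The method is defined and analyzed in Section 5, and Section 6 contains the counterexample.

**2. General assumptions.** Let $X$ be a finite measure space and $L^s=L^s(X)$, with norm $\|\cdot\|_s$. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and scalar product of $L^2$, and we set $U_{ad}=\{u:u_a\le u\le u_b\text{ a.e.}\}$. Bounded functions are identified with multiplication operators. The states belonging to $w,w',w_n,\bar w$ through $y=y^0+Gw$ are denoted by $y,y',y_n,\bar y$.

**(A1)** We have $\kappa>0$, real numbers $u_a\le u_b$, and $y^0,a_w,a_u\in L^\infty$. The function $\phi:\mathbb R\to\mathbb R$ is nondecreasing and locally $C^{2,1}$.

**(A2)** (*Smoothing*) $G$ and $A$ are bounded on $L^2$, and $A$ is self-adjoint and nonnegative. For some $q\in[2,\infty)$, the operators $G$, $G^*$ and $A$ are compact from $L^q$ to $L^\infty$.

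**(A3)** (*Linearized equation*) For $0\le c\in L^\infty$, the inverse $R_c=(I+cG)^{-1}$ exists on $L^2$. The operators $R_c$ and $R_c^*$ are bounded on $L^2$ and on $L^\infty$, uniformly for $c$ in bounded subsets of $L^\infty$. By interpolation the same holds on $L^q$.

**(A4)** (*State equation*) For each $u\in U_{ad}$, the equation $w+\phi(y)=u$ has a solution $w_u\in L^\infty$, with state $y_u$. These solutions form a bounded subset of $L^\infty$.

**(A5)** (*Penalized nonlinearity*) A function $\chi\in C^2(\mathbb R)$ is given, with $\chi''>0$ on a compact interval that contains the values of all $y_u$.

Assumption (A5) does not restrict (P), since $\chi(y)=y^2/2$ is always allowed. When possible, the natural choice is $\chi=\phi$. We fix a compact neighborhood $\mathcal I$ of the interval in (A5), again an interval, on which $\chi''>0$.

Define the reduced functional, the residual and the adjoint state by
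$$J(u)=f(w_u,u),\qquad r(w,u)=w+\phi(y)-u,\qquad \pi(w)=R^*_{\phi'(y)}(Aw+a_w).\tag{2.1}$$
Suppose that $u,u'\in U_{ad}$, that $\|w-w_u\|_\infty\le1$, and that $w'$ solves $w'+\phi(y)+\phi'(y)(y'-y)=u'$. By (A3) and (A4), $\|w\|_\infty$ and $\|w'\|_\infty$ are bounded by a constant $K$ that depends only on the data.

LEMMA 2.1. *There are a constant $C$ and a nondecreasing function $m$, with $m(t)\to0$ as $t\downarrow0$, such that the following holds. If $u\in U_{ad}$, $\|w\|_\infty,\|w'\|_\infty\le K$ and $r=r(w,u)$, then*
$$C^{-1}\|r\|_s\le\|w-w_u\|_s\le C\|r\|_s\qquad(s=2,\infty),\tag{2.2}$$
$$\|\pi(w)\|_\infty\le C,\quad\|\pi(w)-\pi(w')\|\le C\|w-w'\|,\quad\|\pi(w)-\pi(w')\|_\infty\le C\|w-w'\|_q,\tag{2.3}$$
$$|J(u)-f(w,u)+\langle\pi(w),r\rangle|\le C\|r\|^2,\tag{2.4}$$
$$\|y-y'\|_\infty\le m(\|y-y'\|).\tag{2.5}$$

*Proof.* We have $r=(I+cG)(w-w_u)$, where $c\ge0$ is a bounded difference quotient of $\phi$. This gives (2.2), and the same identity shows that $w_u$ is unique. The estimates (2.3) follow from (A2), (A3) and
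$$\pi(w)-\pi(w')=R^*_{\phi'(y')}\big(A(w-w')-G^*[(\phi'(y)-\phi'(y'))\pi(w)]\big).\tag{2.6}$$
With $k=w_u-w$ we have
$$J(u)-f(w,u)=\langle\pi(w),k+\phi'(y)Gk\rangle+\tfrac12\langle Ak,k\rangle,\qquad|k+\phi'(y)Gk+r|\le C|Gk|^2,$$
so (2.4) follows from (2.2) and (2.3). Finally, the differences $y-y'$ lie in a compact subset of $L^\infty$. On this set, convergence to zero in $L^2$ implies convergence to zero in $L^\infty$, which is (2.5). □

**3. Example – Boundary control of the heat equation.** Let $\Omega\subset\mathbb R^N$ be a bounded smooth domain and $\Sigma=\partial\Omega\times(0,T)$. The application treated in [2] is

$$\text{(E)}\qquad\text{Minimize }\tfrac12\|y(T)-y_T\|^2_{L^2(\Omega)}+\tfrac\kappa2\|u\|^2_{L^2(\Sigma)}+\int_\Sigma(a_uu-a_yy)$$
subject to $u_a\le u\le u_b$ and
$$y_t-\Delta y=d,\qquad y(0)=a,\qquad\partial_\nu y+y+\phi(y)=b+u\ \text{ on }\Sigma.$$
All data are bounded, and $\phi$ is as in (A1).

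For $0\le c\in L^\infty(\Sigma)$, consider the linear problem
$$h_t-\Delta h=0,\qquad h(0)=h_0,\qquad\partial_\nu h+(1+c)h=v.\tag{3.1}$$
We use the following standard facts; see [4], [17]. Let $q>N+1$.

- The norms of $h|_\Sigma$ and $h(T)$ in $L^2$ are at most $C(\|h_0\|_{L^2}+\|v\|_{L^2})$.
- The supremum of $|h|$ and of its trace is at most $C(\|h_0\|_{L^\infty}+\|v\|_{L^q})$. For $c=0$ and each $t_0>0$, a Hölder norm of $h$ on $\bar\Omega\times[t_0,T]$ has a bound of the same form.
- The constants are uniform for bounded $c$. The nonlinear state equation has bounded solutions, uniformly in $u\in U_{ad}$, and it obeys the comparison principle.

If $h_0=0$, extension by zero to negative times gives the Hölder bound up to $t=0$.

Take $X=\Sigma$. For $c=0$ and $h_0=0$, put $Gv=h|_\Sigma$ and $Bv=h(T)$. Let $Y^0$ solve the state equation with $\phi=0$ and $u=0$. Up to a constant in the objective, (E) is (P) with
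$$y^0=Y^0|_\Sigma,\qquad A=B^*B,\qquad a_w=B^*(Y^0(T)-y_T)-G^*a_y.$$
The operators $G^*$ and $B^*$ are given by (3.1) with time reversed, so (A2) follows from the Arzelà–Ascoli theorem. Moreover $R_cv=v-c\,h|_\Sigma$, where $h$ solves (3.1) with $h_0=0$. This formula and its adjoint give (A3).

Thus (A1)–(A4) hold for every $q>N+1$. For the Stefan–Boltzmann law $\phi(y)=|y|^3y$, we may take $\chi=\phi$ if, for some $y_->0$,
$$d\ge0,\qquad a\ge y_-,\qquad b+u_a\ge y_-+y_-^4,\tag{3.2}$$
because then $y_u\ge y_-$.

**4. Optimality conditions.** Let $\Pi(p)$ be the pointwise projection of $-(p+a_u)/\kappa$ onto $[u_a,u_b]$. For $u\in U_{ad}$, the relation $u=\Pi(p)$ is equivalent to
$$\langle\kappa u+a_u+p,u'-u\rangle\ge0\qquad\text{for all }u'\in U_{ad}.\tag{4.1}$$
A triple $(\bar w,\bar u,\bar p)\in(L^\infty)^3$ is *stationary* if it solves the first order optimality system
$$r(\bar w,\bar u)=0,\qquad\bar p=\pi(\bar w),\qquad\bar u=\Pi(\bar p).\tag{4.2}$$
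We measure the stationarity of a control by $\Theta(u)=\|u-\Pi(\pi(w_u))\|$.

At a stationary point, put $\bar R=R_{\phi'(\bar y)}$ and
$$\mathcal H=\bar R^*\big(A-G^*\bar p\,\phi''(\bar y)G\big)\bar R,\qquad X_\tau=\{x:|\kappa\bar u+a_u+\bar p|>\tau\}.$$

**(SSC)** *Second order sufficient condition.* There are $\bar\delta>0$ and $\tau\in(0,\infty]$ such that $\kappa\|v\|^2+\langle\mathcal Hv,v\rangle\ge\bar\delta\|v\|^2$ for all $v\in L^2$ that vanish on $X_\tau$.

This is the condition with strongly active constraints used in [18]. The case $\tau=\infty$, where $X_\tau$ is empty, is the condition of [2]. The definition of $\Pi$ shows that
$$\Pi(p)=\bar u\ \text{ on }X_\tau\qquad\text{whenever }\|p-\bar p\|_\infty\le\tau.\tag{4.3}$$

LEMMA 4.1. *Let $s\in\{2,\infty\}$. Suppose that $\|w^j\|_\infty\le K$, $u^j=\Pi(p^j)$, $\|r(w^j,u^j)\|_\infty\to0$ and $\|p^j-\pi(w^j)\|_s\to0$. Then a subsequence of $(w^j,u^j,p^j)$ converges in $(L^s)^3$ to a stationary point, and along it $y^j\to\bar y$ and $\pi(w^j)\to\bar p$ in $L^\infty$.*

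*Proof.* By (A2) and (2.3), the sequences $y^j$ and $\pi(w^j)=Aw^j+a_w-G^*(\phi'(y^j)\pi(w^j))$ are relatively compact in $L^\infty$. Pass to a subsequence along which both converge. Then $p^j$, $u^j$ and $w^j=u^j-\phi(y^j)+r(w^j,u^j)$ converge in $L^s$, and the limit satisfies (4.2). □

LEMMA 4.2. *Let a stationary point satisfy (SSC). If $u=\Pi(p)$ and $e=\|w-\bar w\|_\infty+\|u-\bar u\|_\infty+\|p-\bar p\|_\infty$ is sufficiently small, then*
$$e\le C\big(\|r(w,u)\|_\infty+\|p-\pi(w)\|_\infty\big).$$

*Proof.* Put $v=u-\bar u$ and $\xi=\|r(w,u)\|_\infty+\|p-\pi(w)\|_\infty+e^2$. Taylor expansion of the state equation and of (2.6) gives
$$w-\bar w=\bar Rv+O(\xi),\qquad p-\bar p=\mathcal Hv+O(\xi)\qquad\text{in }L^\infty.$$
Adding the inequalities (4.1) for $u$ and $\bar u$ yields $\kappa\|v\|^2+\langle p-\bar p,v\rangle\le0$. By (4.3), $v$ vanishes on $X_\tau$, so (SSC) gives $\|v\|\le C\xi$. Since $\mathcal H$ maps $L^q$ to $L^\infty$,
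$$\kappa\|v\|_\infty\le\|p-\bar p\|_\infty\le C\|v\|^{2/q}\|v\|_\infty^{1-2/q}+C\xi.$$
Young's inequality gives $\|v\|_\infty\le C\xi$, and hence $e\le C\xi$. For small $e$, the term $e^2$ can be absorbed. □

The next lemma is the argument of [2, Theorem 6.2] in our notation.

LEMMA 4.3. *Let $\phi''\ge0$ on an interval that contains the values of all $y_u$. If a stationary point has $\bar p\le0$, then it satisfies (SSC) with $\tau=\infty$, and $\bar u$ is the unique global minimizer of $J$.*

*Proof.* The operator $\mathcal H$ is nonnegative. For $v=u-\bar u$ and $k=w_u-\bar w$, the difference $J(u)-J(\bar u)$ equals
$$\langle\kappa\bar u+a_u+\bar p,v\rangle+\tfrac\kappa2\|v\|^2+\tfrac12\langle Ak,k\rangle-\langle\bar p,\phi(y_u)-\phi(\bar y)-\phi'(\bar y)Gk\rangle,$$
which is at least $\frac\kappa2\|v\|^2$. □

**5. Augmented Lagrangian method.**

**5.1. The iteration.** We call $\Phi\in C^2(\mathbb R)$ a *penalty of order* $\gamma>1$ if $\Phi(0)=\Phi'(0)=0$, $\Phi'\ge0$ on $[0,\infty)$, and
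$$c_\Phi t^{\gamma-1}\le\Phi'(t)\le C_\Phi t^{\gamma-1}\qquad(t\ge1)\tag{5.1}$$
with positive constants. The model is $\Phi(t)=((1+t^2)^{\gamma/2}-1)/\gamma$, which is $t^2/2$ for $\gamma=2$.

Following [2], we split off the nonlinearity and consider

$$(\mathrm P_\alpha)\qquad\begin{aligned}&\text{Minimize }f(w,u)+\frac1\alpha\Phi\Big(\alpha\int_X(\chi(y)-\zeta)\Big),\\&\text{subject to }w+z=u,\quad z=\phi(y),\quad\zeta=\chi(y),\quad u\in U_{ad}.\end{aligned}$$

If $\chi=\phi$, we identify $\zeta$ with $z$. At an iterate, put $\rho_n=\int_X(\chi(y_n)-\zeta_n)$ and $\sigma_n=\Phi'(\alpha\rho_n)$. On the linearized constraint $\zeta=\chi(y_n)+\chi'(y_n)(y-y_n)$, the second order expansion of the penalty equals a constant plus $\frac12\sigma_n\int_X\chi''(y_n)(y-y_n)^2$. As in [2, Theorem 5.1], the subproblem therefore reduces to

$$(\mathrm{QP}_n)\qquad\begin{aligned}&\text{Minimize }f(w,u)+\frac12\int_XW_n(y-y_n)^2,\\&\text{subject to }w+\phi(y_n)+\phi'(y_n)(y-y_n)=u,\quad u\in U_{ad}.\end{aligned}$$

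We allow the *exact* and the *convexified* coefficient, given respectively by
$$W_n=-\hat p_n\phi''(y_n)+\sigma_n\chi''(y_n),\qquad W_n=\big(-\hat p_n\phi''(y_n)\big)_++\sigma_n\chi''(y_n).\tag{5.2}$$
Write $r_n=r(w_n,u_n)$, $\pi_n=\pi(w_n)$ and $R_n=R_{\phi'(y_n)}$. One of two rules for $\hat p_n$ is used throughout:

- **(M1)** $\hat p_n=p_n$, the multiplier of the previous reduced subproblem, as in [2];
- **(M2)** $\hat p_n=\pi_n$, which costs one linear adjoint equation.

For $v=u-u_n$, the constraint of $(\mathrm{QP}_n)$ reads $w-w_n=R_n(v-r_n)$. The objective becomes a quadratic function $j_n(v)$ with second derivative
$$Q_n(v)=\kappa\|v\|^2+\langle AR_nv,R_nv\rangle+\int_XW_n(GR_nv)^2.$$
Set $v_{n+1}=u_{n+1}-u_n$, $k_{n+1}=w_{n+1}-w_n$ and $s_{n+1}=y_{n+1}-y_n$. The optimality system of $(\mathrm{QP}_n)$ is
$$\begin{gathered}k_{n+1}=R_n(v_{n+1}-r_n),\qquad u_{n+1}=\Pi(p_{n+1}),\\p_{n+1}=R_n^*\big(Aw_{n+1}+a_w+G^*(W_ns_{n+1})\big).\end{gathered}\tag{5.3}$$

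Fix $\delta\in(0,\kappa]$. A *step* from $(w_n,u_n,p_n,\rho_n)$ is a solution of (5.3), for one of the coefficients (5.2), that satisfies
$$Q_n(v_{n+1})\ge\delta\|v_{n+1}\|^2.\tag{5.4}$$
It is taken in full, and the linearized equation for $\zeta$ gives
$$\rho_{n+1}=\int_X\big(\chi(y_{n+1})-\chi(y_n)-\chi'(y_n)s_{n+1}\big).\tag{5.5}$$
A *run* is a sequence of steps. Curvature conditions such as (5.4) are common in SQP and interior point methods; see [6]. If $W_n\ge0$, then $Q_n(v)\ge\kappa\|v\|^2$ for all $v$, so (5.3) has exactly one solution and (5.4) is automatic.

From (5.3) we obtain
$$\begin{gathered}r_{n+1}=\phi(y_{n+1})-\phi(y_n)-\phi'(y_n)s_{n+1},\qquad p_{n+1}=\pi_{n+1}+R_{n+1}^*G^*g_{n+1},\\g_{n+1}:=W_ns_{n+1}+(\phi'(y_{n+1})-\phi'(y_n))p_{n+1}.\end{gathered}\tag{5.6}$$
If $\chi=\phi$ and the states stay in $\mathcal I$, then $r_{n+1}\ge0$ and $\rho_{n+1}=\|r_{n+1}\|_1$. In that case the penalty measures the state residual in $L^1$.

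**5.2. Global convergence.** For the rest of Section 5 we assume (A1)–(A5) and

**(A6)** $\Phi$ is a penalty of order $\gamma\in(1,3/2)$. If (M1) is used, then also $\gamma<1+1/q$.

Fix $L\ge1$. We consider starting points with
$$u_0\in U_{ad},\qquad\|w_0-w_{u_0}\|_\infty\le\varepsilon_0,\qquad\|p_0\|_\infty\le L,\qquad1/L\le\rho_0\le L.\tag{5.7}$$
The last condition is met by a constant offset between $\zeta_0$ and $\chi(y_0)$. Let $\alpha\ge L$, and abbreviate
$$\theta=2\gamma-2\in(0,1),\qquad\beta=\alpha^{\gamma-1},\qquad\omega_n=1+\sigma_n,\qquad\ell_n=\|s_n\|.$$
In this subsection the constants $c,C,C_i>0$ depend on the data, $\chi$, $\Phi$, $\delta$ and $L$. They do not depend on $\alpha$, $n$, the run, or the number $\varepsilon\in(0,1]$ introduced below. The symbol $o(1)$ denotes a quantity with the same uniformity that tends to zero with $\varepsilon$.

LEMMA 5.1. *There is $\eta\in(0,1]$ with the following property. Suppose that $u_n\in U_{ad}$ and*
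$$\|w_n-w_{u_n}\|_\infty\le1,\qquad y_n\in\mathcal I\text{ a.e.},\qquad\rho_n\ge0,\qquad\|\hat p_n-\pi_n\|_\infty\le\eta\,\omega_n.\tag{5.8}$$
*Then both coefficients satisfy $W_n\ge c\omega_n-C$ and $|W_n|\le C\omega_n$. Let $v$ satisfy*
$$u_n+v\in U_{ad},\qquad j_n'(v)v\le0,\qquad Q_n(v)\ge\delta\|v\|^2,\tag{5.9}$$
*and put $s=GR_n(v-r_n)$. Then*
$$\|v\|^2+\omega_n\|s\|^2\le C\big(Q_n(v)+\omega_n\|r_n\|^2\big),\tag{5.10}$$
$$Q_n(v)\le C\big(1+\omega_n\|r_n\|^2\big).\tag{5.11}$$
*If the iterate was itself produced by a step, then also*
$$Q_n(v)\le C\big(\omega_n^{-1}\|g_n\|^2+\omega_n\|r_n\|^2\big).\tag{5.12}$$

*Proof.* We have $\|\hat p_n\|_\infty\le C+\eta\omega_n$, and $\chi''$ has a positive minimum on $\mathcal I$. This gives the bounds on $W_n$ for small $\eta$.

Let $h=GR_nv$. Then $Q_n(v)\ge c\omega_n\|h\|^2-C\|v\|^2$. Together with (5.9), this shows
$$\|v\|^2+\omega_n\|h\|^2\le CQ_n(v),$$
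and (5.10) follows because $s=h-GR_nr_n$. Next, $Q_n(v)\le-j_n'(0)v$ by (5.9), and
$$j_n'(0)v=\langle\kappa u_n+a_u+\pi_n,v\rangle-\langle AR_nr_n,R_nv\rangle-\int_XW_n(GR_nr_n)h.$$
Hence
$$Q_n(v)\le-\langle\kappa u_n+a_u+\pi_n,v\rangle+C\omega_n^{1/2}\|r_n\|\,Q_n(v)^{1/2}.$$
The first term on the right is bounded, which proves (5.11).

If the iterate comes from a step, then $u_n=\Pi(p_n)$. By (4.1) and (5.6), the same term is at most
$$\langle p_n-\pi_n,v\rangle=\langle g_n,h\rangle\le C\omega_n^{-1/2}\|g_n\|\,Q_n(v)^{1/2}.$$
This proves (5.12). □

Under (5.8) the convexified coefficient is nonnegative, so a step exists. Every step satisfies (5.9) and $\|w_{n+1}\|_\infty\le K$. Moreover (5.3) gives $\|p_{n+1}\|_\infty\le C\omega_n$. By (5.6), therefore,
$$|r_{n+1}|\le Cs_{n+1}^2,\qquad|g_{n+1}|\le C\omega_n|s_{n+1}|\qquad\text{a.e.}\tag{5.13}$$

The next lemma shows that the state steps remain short, although the damping may vanish from one iteration to the next.

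LEMMA 5.2. *For every sufficiently small $\varepsilon>0$ there are $\varepsilon_0>0$ and $\alpha_0$ such that the following holds for $\alpha\ge\alpha_0$. Every run that starts in (5.7) satisfies (5.8) for all $n\ge0$. For all $n\ge1$,*
$$\ell_n\le\varepsilon,\qquad\|r_n\|\le Cm(\varepsilon)\ell_n,\qquad\|\hat p_n-\pi_n\|_\infty\le o(1)\,\omega_n,\tag{5.14}$$
$$c(1+\beta\ell_n^\theta)\le\omega_n\le C(1+\beta\ell_n^\theta),\qquad\omega_{n-1}\le C\beta,\tag{5.15}$$
$$\omega_n^{-1/2}\|v_{n+1}\|+\ell_{n+1}\le C_1\Big(\frac{\omega_{n-1}}{\omega_n}+m(\varepsilon)\Big)\ell_n.\tag{5.16}$$

*Proof.* At the start, $c\beta\le\omega_0\le C\beta$ and $\|\hat p_0-\pi_0\|_\infty\le C$. Thus (5.8) holds for $n=0$ if $\varepsilon_0$ is small and $\alpha$ is large. By (5.10), (5.11) and (2.2), we have $\ell_1\le C(\beta^{-1/2}+\varepsilon_0)$. This is at most $\varepsilon$ for suitable $\varepsilon_0$ and $\alpha_0$.

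Now let $n\ge1$. Assume that the assertions hold at all smaller indices and that $\ell_n\le\varepsilon$. By (2.5) and (5.13),
$$\|r_n\|_\infty\le Cm(\varepsilon)^2,\qquad\|r_n\|\le Cm(\varepsilon)\ell_n.$$
For small $\varepsilon$, (2.2) gives the first two conditions in (5.8). Both $y_{n-1}$ and $y_n$ now take values in $\mathcal I$, so
$$c\ell_n^2\le\rho_n\le C\ell_n^2.\tag{5.17}$$
Together with (5.1), this proves (5.15). In particular,
$$\omega_{n-1}\ell_n^\theta\le C\omega_n.\tag{5.18}$$

Under (M2) we have $\hat p_n=\pi_n$. Under (M1) we have $\theta<2/q$, and (5.6), (5.13) and (5.18) give
$$\|p_n-\pi_n\|_\infty\le C\|g_n\|_q\le C\omega_{n-1}\ell_n^{2/q}\le C\varepsilon^{2/q-\theta}\omega_n.\tag{5.19}$$
Thus (5.8) and (5.14) hold at $n$. Estimate (5.16) follows from (5.10), (5.12) and (5.13).

It remains to prove $\ell_{n+1}\le\varepsilon$. We claim that
$$\ell_{n+1}\le C\beta^{-(1-\theta)/(2-\theta)}+Cm(\varepsilon)\ell_n.$$
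If $\ell_n\le\beta^{-1/(2-\theta)}$, this follows from (5.16) and (5.18). Otherwise $\omega_n\ge c\beta^{(2-2\theta)/(2-\theta)}$ by (5.15), and it follows from (5.10) and (5.11). Choose first $\varepsilon$ with $Cm(\varepsilon)\le1/2$, and then $\alpha_0$ so large that the first term is at most $\varepsilon/2$. □

For $n\ge1$ define
$$D_n=\|v_n\|^2+\omega_{n-1}\ell_n^2,\qquad E_n=\beta\ell_n^{2+\theta}.$$
The next lemma says that a step gains a multiple of $D_{n+1}$, up to a loss caused by the infeasibility of the current iterate.

LEMMA 5.3. *If $\varepsilon$ in Lemma 5.2 is sufficiently small, then for all $n\ge1$*
$$J(u_{n+1})+cD_{n+1}\le J(u_n)+Cm(\varepsilon)^2(D_n+E_n).\tag{5.20}$$

*Proof.* Since $j_n$ is quadratic and $j_n'(v_{n+1})v_{n+1}\le0$,
$$j_n(v_{n+1})+\tfrac12Q_n(v_{n+1})\le j_n(0).$$
The definition of $\pi_n$ and (2.4) give
$$j_n(0)\le f(w_n,u_n)-\langle\pi_n,r_n\rangle+C\omega_n\|r_n\|^2\le J(u_n)+C\omega_n\|r_n\|^2.$$
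At the new iterate, $|r_{n+1}-\frac12\phi''(y_n)s_{n+1}^2|\le C|s_{n+1}|^3$. Both coefficients satisfy $W_n\ge-\hat p_n\phi''(y_n)$. Using (2.4), (2.3) and $\|s_{n+1}\|_\infty\le C\|k_{n+1}\|_q$, we find
$$\begin{aligned}J(u_{n+1})&\le f(w_{n+1},u_{n+1})-\langle\pi_{n+1},r_{n+1}\rangle+C\|r_{n+1}\|^2\\&\le j_n(v_{n+1})+C\big(\|\hat p_n-\pi_n\|_\infty+\|k_{n+1}\|_q\big)\ell_{n+1}^2.\end{aligned}$$
By (5.3), (5.16) and (5.18), $\|k_{n+1}\|\le C\varepsilon^{1-\theta}\omega_n^{1/2}$. Since $\|k_{n+1}\|_\infty\le2K$ and $\omega_n\ge1$, interpolation gives $\|k_{n+1}\|_q\le o(1)\omega_n$. Combining these estimates with (5.14), we get
$$J(u_{n+1})+\tfrac12Q_n(v_{n+1})\le J(u_n)+C\omega_n\|r_n\|^2+o(1)D_{n+1}.$$
By (5.10), $Q_n(v_{n+1})\ge cD_{n+1}-\omega_n\|r_n\|^2$, so the last term can be absorbed. Finally, $\omega_n\|r_n\|^2\le Cm(\varepsilon)^2(D_n+E_n)$ by (5.14) and (5.15). □

The loss $E_n$ carries the current weight, while the gain $D_n$ carries the previous one. The former can therefore be much larger than the latter. The restriction $\theta<1$ allows us to compare their sums.

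LEMMA 5.4. *If $C_1m(\varepsilon)\le1/4$, then for all $n\ge2$*
$$E_{n+1}\le\tfrac14(E_n+E_{n-1})+CD_n.\tag{5.21}$$

*Proof.* Put $t=\omega_{n-1}/\omega_n$. If $C_1t\le1/4$, then (5.16) gives $\ell_{n+1}\le\ell_n/2$, and so $E_{n+1}\le E_n/4$.

Suppose now that $C_1t>1/4$. Then $\ell_{n+1}\le2C_1t\ell_n$. By (5.15),
$$t\,(1+\beta\ell_n^\theta)\le C_2(1+\beta\ell_{n-1}^\theta).$$
Since $\theta<1$, we can fix $t_*\ge C_2$ such that $2C_1C_2^{1/\theta}t_*^{1-1/\theta}\le1/2$.

If $t\le t_*$, then $E_{n+1}\le CE_n\le C\omega_n\ell_n^2\le CD_n$. The last inequality uses $\omega_n<4C_1\omega_{n-1}$.

If $t>t_*$, then $t\ell_n^\theta\le C_2\ell_{n-1}^\theta$. Hence
$$\ell_{n+1}\le2C_1C_2^{1/\theta}t^{1-1/\theta}\ell_{n-1}\le\ell_{n-1}/2,$$
and $E_{n+1}\le E_{n-1}/4$. □

THEOREM 5.5. *Assume (A1)–(A6), and fix $\delta\in(0,\kappa]$ and $L\ge1$. There are $\varepsilon_0,\alpha_0,C>0$ such that, for every $\alpha\ge\alpha_0$, every run that starts in (5.7) can be continued indefinitely and has the following properties.*

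*(a) The residuals satisfy*
$$\sum_{n\ge1}\big(\|r_n\|^2+\Theta(u_n)^2\big)\le C\alpha^{2\gamma-2}.$$

*(b) The values $J(u_n)$ converge. The sequence $(w_n,u_n,p_n)$ is relatively compact in $(L^\infty)^3$, and all its accumulation points are stationary.*

*(c) If the exact coefficient $W_n$ is not nonnegative, then $n\ge1$, $\ell_n\le C\alpha^{-1/2}$ and $\Theta(u_n)\le C\alpha^{\gamma-3/2}$.*

*Proof.* We have $D_1+E_1+E_2\le C\beta$. Summing (5.21) over $2\le n\le M$ gives
$$\sum_{n=1}^ME_n\le C\beta+C\sum_{n=1}^MD_n.$$
Now sum (5.20) and use that $J$ is bounded on $U_{ad}$:
$$c\sum_{n=2}^{M+1}D_n\le C\beta+Cm(\varepsilon)^2\sum_{n=1}^MD_n.$$
We fix $\varepsilon$ so small that Lemmas 5.2–5.4 apply and the last sum can be absorbed. This also fixes $\varepsilon_0$ and $\alpha_0$, and it yields
$$\sum_{n\ge1}(D_n+E_n)\le C\beta.\tag{5.22}$$
For $n\ge1$ we have $u_n=\Pi(p_n)$. By (2.2), (2.3), (5.6) and (5.13),
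$$\Theta(u_n)\le C\big(\|p_n-\pi_n\|+\|r_n\|\big)\le C\omega_{n-1}\ell_n.\tag{5.23}$$
Since $(\omega_{n-1}\ell_n)^2\le C\beta D_n$, assertion (a) follows.

The errors in (5.20) are summable, so $J(u_n)$ converges. By (5.22) and (2.5), $\|s_n\|_\infty\to0$. Then (5.13) and (5.6) show that $r_n$ and $p_n-\pi_n$ tend to zero in $L^\infty$. Lemma 4.1, applied to an arbitrary subsequence, proves (b).

In the situation of (c), the bound $W_n\ge c\omega_n-C$ forces $\omega_n\le C$. After enlarging $\alpha_0$, this excludes $n=0$. By (5.15), $\ell_n\le C\beta^{-1/\theta}=C\alpha^{-1/2}$, and (5.23) gives the bound on $\Theta(u_n)$. □

**5.3. Quadratic convergence.** Fix $\alpha\ge\alpha_0$. From here on, constants may depend on $\alpha$ unless stated otherwise. Given a stationary point, let
$$e_n=\|w_n-\bar w\|_\infty+\|u_n-\bar u\|_\infty+\|p_n-\bar p\|_\infty+\rho_n.$$
Both coefficients satisfy $W_n\ge-\hat p_n\phi''(y_n)$, and $R_n-\bar R=R_n(\phi'(\bar y)-\phi'(y_n))G\bar R$. Therefore
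$$Q_n(v)\ge\kappa\|v\|^2+\langle\mathcal Hv,v\rangle-C\big(\|y_n-\bar y\|_\infty+\|\hat p_n-\bar p\|_\infty\big)\|v\|^2,\tag{5.24}$$
with $C$ independent of $\alpha$.

LEMMA 5.6. *Let the stationary point satisfy (SSC) with $\bar\delta>\delta$. There are $\varrho>0$ and $C_*\ge1$, with $C_*\varrho\le1/2$, such that the following holds for every run in Theorem 5.5. If $n\ge1$ and $e_n\le\varrho$, then a step with the exact coefficient exists, and every such step satisfies $e_{n+1}\le C_*e_n^2$.*

*Proof.* All limits in this proof are taken as $e_n\to0$, uniformly in the run. We have $\|\pi_n-\bar p\|_\infty+\|\hat p_n-\bar p\|_\infty\le Ce_n$. Since $\Phi'(0)=0$, also $\sigma_n\le Ce_n$.

By (4.3), $u_n=\bar u$ on $X_\tau$. By (5.24), $Q_n(v)\ge\delta\|v\|^2$ for all $v$ that vanish on $X_\tau$. Hence $j_n$ has a minimizer $v^\circ$ on $\{v:u_n+v\in U_{ad},\ v=0\text{ on }X_\tau\}$. This set contains $0$, so $v^\circ$ satisfies (5.9).

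Let $v$ be any function satisfying (5.9), and put
$$k=R_n(v-r_n),\qquad p^+=\pi_n+R_n^*\big(Ak+G^*(W_nGk)\big).$$
Then $j_n'(v)=\kappa(u_n+v)+a_u+p^+$. By (5.17), $\ell_n\to0$, so (5.12) and (5.13) give $\|v\|\to0$. Since $k$ is bounded in $L^\infty$, it follows that $\|k\|_q\to0$, and thus $p^+\to\bar p$ in $L^\infty$.

For $v=v^\circ$, optimality gives $u_n+v=\Pi(p^+)$ outside $X_\tau$, and (4.3) gives the same relation on $X_\tau$. So $v^\circ$ defines a step with the exact coefficient.

For any such step, $p_{n+1}=p^+\to\bar p$ and $u_{n+1}=\Pi(p_{n+1})\to\bar u$ in $L^\infty$. Then $k_{n+1}\to0$ in $L^\infty$, and so $e_{n+1}\to0$. By (5.6),
$$g_{n+1}=\sigma_n\chi''(y_n)s_{n+1}+(p_{n+1}-\hat p_n)\phi''(y_n)s_{n+1}+O(s_{n+1}^2).$$
Hence $\|g_{n+1}\|_\infty+\|r_{n+1}\|_\infty+\rho_{n+1}\le C(e_n+e_{n+1})^2$. Lemma 4.2 yields $e_{n+1}\le C(e_n+e_{n+1})^2$, and the assertion follows. □

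THEOREM 5.7. *Consider a run in Theorem 5.5 that uses the exact coefficient whenever it admits a step. If an accumulation point satisfies (SSC) with $\bar\delta>\delta$, then the whole sequence converges to it in $(L^\infty)^3$, and $e_{n+1}\le C_*e_n^2$ for all large $n$.*

*Proof.* Since $\rho_n\to0$, we have $e_n\le\varrho$ for some $n\ge1$. Apply Lemma 5.6 inductively. □

THEOREM 5.8. *Assume (A1)–(A6), and let every stationary point satisfy (SSC) with $\tau=\infty$. Given $L\ge1$, there are $\varepsilon_0,\alpha_1>0$ with the following property. Let $\alpha\ge\alpha_1$, start anywhere in (5.7), and always solve $(\mathrm{QP}_n)$ with the exact coefficient, without any test. Then every subproblem is strictly convex, and the iterates converge quadratically in $(L^\infty)^3$ to a stationary point. Moreover, there is $n_0=n_0(\alpha)$, independent of the starting point, such that*
$$e_{n_0+i}\le2^{-2^i}\qquad\text{for all }i\ge0.$$

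*Proof.* The stationary set is compact by Lemma 4.1 and discrete by Lemma 4.2, so it is finite. Choose $\delta\in(0,\kappa)$ smaller than all the constants $\bar\delta$, and apply Theorem 5.5.

We claim that, for large $\alpha$, the exact coefficient gives $Q_n(v)\ge\delta\|v\|^2$ on all of $L^2$, at every iterate of every run. Otherwise there is a sequence $\alpha\to\infty$, and for each of its members an iterate at which this fails. There $W_n$ is not nonnegative, so $\ell_n\le C\alpha^{-1/2}$ by Theorem 5.5(c). From (5.13), (5.23) and (5.19) we obtain, with $C$ independent of $\alpha$,
$$\|r_n\|_\infty\le Cm(\ell_n)^2\to0,\qquad\|p_n-\pi_n\|\le C\alpha^{\gamma-3/2}\to0,\qquad\|\hat p_n-\pi_n\|_\infty\to0.$$
The last quantity is zero under (M2) and at most $C\alpha^{\gamma-1-1/q}$ under (M1). By Lemma 4.1 with $s=2$, a subsequence of $(y_n,\hat p_n)$ converges in $L^\infty$ to the pair $(\bar y,\bar p)$ of a stationary point. This contradicts (5.24) and (SSC), and the claim is proved.

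The iteration in the statement is therefore a run. By (5.22), among the first $n_0$ indices there is one with $\ell_n^2\le C\beta/n_0$. At this index, $\rho_n$, $\|r_n\|_\infty$ and $\|p_n-\pi_n\|_\infty$ tend to zero as $n_0\to\infty$, uniformly in the starting point.

Take $\varrho$ and $C_*$ common to the finitely many stationary points. By Lemma 4.1 with $s=\infty$, we can choose $n_0$ so that $e_n\le\varrho$ at this index for one of them. Lemma 5.6 then gives $C_*e_{n+i}\le2^{-2^i}$ for all $i\ge0$. □

COROLLARY 5.9. *Consider (E) with $\phi(y)=\chi(y)=|y|^3y$. Suppose that (3.2) holds, that $a_y\ge0$, and that $y_T$ lies above the final state produced by $u=u_b$. Let $1<\gamma<3/2$ under (M2), or $1<\gamma<1+1/(N+1)$ under (M1). Then Theorem 5.8 applies, and the limit is the global solution of (E).*

*Proof.* By comparison, $y(T)\le y_T$ for every admissible control. The adjoint equation has the final value $y(T)-y_T\le0$ and the boundary datum $-a_y\le0$. Hence $\bar p\le0$ at every stationary point, and Lemma 4.3 applies. □

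**6. A counterexample.** We now show that the bound $3/2$ cannot be improved.

THEOREM 6.1. *Let $\Phi$ be a penalty of order $\gamma\ge3/2$. There is a problem (P), satisfying (A1)–(A5) with $q=2$ and $\chi=\phi$, that has the following properties.*

*(a) It has exactly one stationary point. This point is the global solution and satisfies (SSC) with $\tau=\infty$.*

*(b) There is a feasible starting point, with $p_0=0$ and $\rho_0=1$, from which all exact coefficients are nonnegative and $\|y_n-\bar y\|\ge1/4$ for all $n$. This holds under (M1) and under (M2), for $\alpha=0$ and for all sufficiently large $\alpha$.*

*Proof. Step 1. The problem.* Let $\phi_0$ be smooth and convex, with $\phi_0(y)=\max(y,0)$ for $|y|\ge1/2$. Put $\phi(y)=\phi_0(y)+\lambda e^y$, where $\lambda>0$ will be chosen small. On $X=(0,1)$, consider
$$\text{Minimize }\int_0^1\big(-6y+5u+\tfrac12u^2\big)$$
subject to
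$$-y_{xx}+y+\phi(y)=u,\qquad y_x(0)=y_x(1)=0,\qquad|u|\le4.$$
This is (P) with $G$ the Neumann solution operator of $-\partial_x^2+1$, and with $y^0=0$, $A=0$, $a_w=-6$, $a_u=5$, $\kappa=1$. The assumptions follow from the maximum principle and the compact embedding of $H^2(0,1)$ in $L^\infty$.

The adjoint equation is $-p_{xx}+(1+\phi'(y))p=-6$ with Neumann conditions, so $p\le0$. By Lemma 4.3 there is at most one stationary point, and it has the properties in (a). Let $H(y)=y+\phi(y)$ and $S(y)=6-(H(y)+5)H'(y)$. For $\lambda=0$ we have $S(-1/2)=3/2$ and $S(1/2)=-6$. For small $\lambda$, the function $S$ therefore has a zero $\bar y\in(-1/2,1/2)$. This constant is the stationary state.

*Step 2. Constant iterates.* Define
$$Y_1=\{y:\big||y|-1\big|\le1/8\},\qquad Y_2=\{y:\big||y|-1\big|\le1/4\}.$$
On $Y_2$ we have $\lambda/4\le\phi''\le4\lambda$. Let $y_n\in Y_2$ and $\hat p_n\in[-9,0]$ be constants, and let $\rho_n\ge0$. The two coefficients (5.2) then coincide, and
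$$\lambda\sigma_n/4\le W_n\le4\lambda(9+\sigma_n).$$
The unique solution of (5.3) is given by the constants
$$s_{n+1}=\frac{S(y_n)}{H'(y_n)^2+W_n},\quad u_{n+1}=H(y_n)+H'(y_n)s_{n+1},\quad p_{n+1}=-u_{n+1}-5,\tag{6.1}$$
provided that $|u_{n+1}|\le4$.

For $\lambda=0$ and $W_n=0$, formula (6.1) gives $(y_{n+1},u_{n+1})=(1,1)$ if $y_n<0$, and $(-1,-2)$ if $y_n>0$. For general $W_n\ge0$, the value $u_{n+1}$ lies between $H(y_n)$ and its value for $W_n=0$. So $|u_{n+1}|<4$ for small $\lambda$. Both $p_{n+1}$ and $\pi_{n+1}=-6/H'(y_{n+1})$ again lie in $[-9,0]$.

By continuity, there is $W_*>0$ such that, for all small $\lambda$,
$$y_n\in Y_2,\quad0\le W_n\le W_*\quad\Longrightarrow\quad y_{n+1}\in Y_1,\quad y_ny_{n+1}<0.\tag{6.2}$$
After such a step, the contribution of $\phi_0$ to (5.5) equals $|y_{n+1}|$, and the contribution of $\lambda e^y$ is nonnegative. Hence $\rho_{n+1}\ge7/8$.

*Step 3. The oscillation.* Start at $y_0=w_0=-1$ and $u_0=H(-1)$. In this step, constants depend only on $\Phi$ and $\phi_0$.

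Suppose that $y_n\in Y_1$, $\rho_n\ge1/2$ and $\alpha\ge2$. Then $\sigma_n\ge c\alpha^{\gamma-1}$, and (6.1) gives
$$|s_{n+1}|\le C\lambda^{-1}\alpha^{1-\gamma}.$$
For large $\alpha$ this is at most $1/8$. The segment from $y_n$ to $y_{n+1}$ then lies in $Y_2$, and
$$\alpha\rho_{n+1}\le2\lambda\alpha s_{n+1}^2\le C\lambda^{-1}\alpha^{3-2\gamma}.$$
If $\gamma=3/2$, this gives $\sigma_{n+1}\le C\lambda^{-1/2}$. If $\gamma>3/2$, then $\alpha\rho_{n+1}\le1$ for large $\alpha$, so $\sigma_{n+1}\le C$. In both cases $W_{n+1}\le C\lambda^{1/2}$.

Fix $\lambda$ so small that $\max(C\lambda^{1/2},36\lambda)\le W_*$, and then take $\alpha$ large. By (6.2), $y_{n+2}\in Y_1$ and $\rho_{n+2}\ge7/8$. By induction, all iterates lie in $Y_2$.

For $\alpha=0$ we have $W_n\le36\lambda$, so (6.2) applies at every step. In either case $|y_n|\ge3/4$ for all $n$, while $|\bar y|<1/2$. □

For $\Phi(t)=t^2/2$ and (M1), these are exactly the iterates of the method in [2]. Indeed, the residuals are constant and $X$ has measure one, so the pointwise and the integrated penalty produce the same subproblem. A large penalty parameter therefore does not make that method globally convergent.

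REMARK 6.2. *The positive results have three limits.*

- *A restriction on the initial state is unavoidable under (A1)–(A5). If $u_a=u_b$, the iteration is Newton's method for the state equation, whatever the penalty, and this can cycle for a monotone $\phi$.*
- *The threshold $\alpha_0$ depends on the data, and we give no rule for computing it.*
- *The proof uses that $\sigma_n$ is constant on $X$. We do not know whether Theorem 5.5 holds for the pointwise penalty $\alpha^{-1}\int_X\Phi(\alpha(\chi(y)-\zeta))$ with $\gamma<3/2$.*
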